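# The Optimal Batch–Regret Tradeoff for Asymptotically Optimal Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Jin and Xu (2024) showed that three batches in expectation suffice for the optimal asymptotic regret $c^*\log T$ in linear bandits. We determine what an asymptotically optimal algorithm can achieve under every fixed batch budget, on every finite arm set. With at most $k+3$ batches, our algorithm has regret
$$c^*\log T+O\big((\log T)^{\alpha_k}(\log\log T)^{1-\alpha_k}\big),\qquad \alpha_k=\frac{p+1}{p2^k+1},$$
on almost every instance, and we prove that this order cannot be improved. The index $p\in[1,\infty]$ is a geometric invariant of the arm set. It equals $1$ for generic arm sets with more arms than dimensions and $2$ for factorial designs. It is infinite for unstructured bandits, and in that case the upper bound carries an arbitrarily slowly growing factor. The same algorithm has worst-case regret $\tilde O(T^{1/(2-2^{1-k})})$, and this exponent is optimal among algorithms with logarithmic regret. An unconstrained algorithm attains it with $k$ batches, so asymptotic optimality costs exactly three batches. Finally, $(1+o(1))\log_2\log\log T$ expected batches are necessary and sufficient for regret $c^*\log T+\mathrm{poly}(\log\log T)$.

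## 1 Introduction

A batched bandit algorithm fixes a whole group of pulls before seeing any of their rewards. The model describes clinical trials and other experiments in which each round of feedback is slow or expensive. Its central question is how much regret a given number of batches costs.

For worst-case regret the answer is known. With $k$ batches the optimal rate is $T^{\gamma_k}$ up to logarithms, where
$$\gamma_k=\frac1{2-2^{1-k}}$$
(Perchet et al., 2016; Gao et al., 2019).

For instance-optimal regret in linear bandits, the benchmark is $c^*\log T$, with $c^*$ the Graves–Lai constant. The E$^4$ algorithm of Ren, Jin and Xu (2024) attains it with three batches in expectation, and is also nearly minimax optimal. This is one point of the tradeoff. E$^4$ may use order $\log\log T$ batches, so it does not respect a fixed budget. Its *excess regret* $R_T-c^*\log T$ is only shown to be $o(\log T)$, which leaves open what further batches would buy.

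We determine the whole tradeoff. Throughout, $L=\log T$ and $\ell=\log\log T$.

| Result | Maximum batches | Expected batches | Excess regret | Worst-case regret |
|---|---|---|---|---|
| SOLID (Tirinzoni et al., 2020) | sequential | sequential | $O(L^{3/4}\ell^{1/2})$ | $\tilde O(d\sqrt T)$ |
| E$^4$ (Ren et al., 2024) | $O(\ell)$ | $3$ | $o(L)$ | $\tilde O(\sqrt{dT})$ |
| Corollary 5.5(a) | $k+3$ | $k+2$ | $O(L^{\alpha_k}\ell^{1-\alpha_k})$ | $\tilde O(\sqrt d\,T^{\gamma_k})$ |
| Lower bounds (Theorems 5.1, 5.2) | $k+3$ | any | not $o(L^{\alpha_k}\ell^{1-\alpha_k})$ | $T^{\gamma_k-o(1)}$ |
| Corollary 5.5(b) | $O(\ell)$ | $\log_2\ell+O(1)$ | $O(\ell^2)$ | $\tilde O(\sqrt{dT})$ |

*Table 1. Guarantees as $T\to\infty$. Our excess regret entries refer to almost every instance.*

**Our contributions** are the following.

- We find the optimal order of the excess regret for every budget and every arm set. It depends on the arm set through one number $p$, which measures the cost of exploring before the instance is known. With four batches the exponent is $2/3$ for generic arm sets, $3/5$ for factorial designs and $1/2$ for unstructured bandits.
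- We find the optimal worst-case exponent of an asymptotically optimal algorithm for every budget. One algorithm attains it together with the optimal excess regret.
- We show that the exponents $\alpha_k$ also govern the expected number of batches. Reducing the excess to $\mathrm{poly}(\log\log T)$ takes a triply logarithmic number of batches, with leading constant one.

**Notation.** We write $a_+=\max\{a,0\}$ and $\|v\|_V^2=v^\top Vv$. The closed Euclidean ball is $\mathbb B(v,r)$, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change from line to line. They do not depend on $T$, but may depend on the arm set and the instance. "Almost every" (a.e.) refers to Lebesgue measure.

## 2 Related Work

Batched linear bandits have mostly been studied in the worst case, where $O(\log\log T)$ batches give nearly minimax regret (Ruan et al., 2021). The asymptotic lower bound is due to Graves and Lai (1997) and, in the form used here, to Lattimore and Szepesvári (2017). Sequential algorithms attaining it with finite-time guarantees include those of Tirinzoni et al. (2020), Kirschner et al. (2021), and Wagenmaker and Foster (2023).

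Jin et al. (2021) obtained asymptotic optimality with a constant expected number of batches in unstructured bandits. The closest work is Ren et al. (2024). We take from it the outline of our algorithm: a pilot batch, an estimated allocation, Chernoff's stopping rule, and elimination as a fallback.

The principle that each extra stage reduces an overshoot to roughly its square root comes from multistage hypothesis testing; see Lorden (1983) and especially Bartroff (2007). In linear bandits the first stage must also choose its arms blindly. The cost of that choice produces the index $p$. Our worst-case lower bound ends with the recursion of Perchet et al. (2016) and Gao et al. (2019). Its new step shows that logarithmic regret delays the recursion by three batches.

## 3 Preliminary

The arm set $\mathcal X$ has $K$ elements and spans $\mathbb R^d$, where $d\ge2$. After a linear change of coordinates, $\sum_x xx^\top=I$. Pulling $x$ returns $\langle x,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise. The gaps are $\Delta_x=\max_y\langle y-x,\theta\rangle$, and the regret is $R_T(\theta)=\mathbb E\sum_{t\le T}\Delta_{x_t}$. The *worst-case regret* is the supremum of $R_T$ over all $\theta$ with $\max_x|\langle x,\theta\rangle|\le1$.

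Let $\Theta$ be the set of parameters with a unique best arm $x^*$, and put $\Delta_{\min}=\min_{x\ne x^*}\Delta_x$. Let $\Theta_0\subset\Theta$ consist of the parameters under which all arms have distinct means.

An algorithm knows $T$ and may randomize. Let $\mathcal F_j$ be generated by its internal randomness and its first $j$ batches. The size and the arms of batch $j$ are $\mathcal F_{j-1}$-measurable. The number of batches is $B$, and batches after the $B$th are empty.

**Asymptotic lower bound.** For $\theta\in\Theta$, define the compact set
$$\mathcal A(\theta)=\Big\{u\perp x^*:\ |\langle x,u\rangle|\le\Delta_x\ \text{for all }x,\ \ \langle y,u\rangle=\Delta_y\ \text{for some }y\ne x^*\Big\}$$
and the program
$$c^*(\theta)=\min_{w\ge0}\sum_{x\ne x^*}w_x\Delta_x\quad\text{s.t.}\quad\tfrac12\sum_{x\ne x^*}w_x\langle x,u\rangle^2\ge1\quad\forall u\in\mathcal A(\theta).\tag{1}$$
This is the program of Lattimore and Szepesvári (2017), with the cost-free weight of $x^*$ sent to infinity. They prove that $\liminf R_T/L\ge c^*$ for every algorithm whose regret is subpolynomial on all instances. An algorithm is *asymptotically optimal* if $R_T\le(c^*+o(1))L$ for every $\theta\in\Theta$.

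By homogeneity, the constraints in (1) are equivalent to
$$\sum_{x\ne x^*}w_x\langle x,u\rangle^2\ge 2\langle y,u\rangle^2/\Delta_y^2\qquad\forall u\perp x^*,\ y\ne x^*.\tag{2}$$
Hence $0<c^*<\infty$. Changing all gaps by factors within $e^{\pm s}$ changes $c^*$ by a factor within $e^{\pm3s}$.

We also have $1/c^*=\max_\pi\min_{u\in\mathcal A(\theta)}\sum_x\pi_x\langle x,u\rangle^2/(2\Delta_x)$, where $\pi$ ranges over distributions on the suboptimal arms. The minimax theorem and Carathéodory's theorem therefore give a *dual certificate*: weights $\lambda_i>0$ and vectors $u_i\in\mathcal A(\theta)$, $i\le K$, with
$$\sum_i\lambda_i=c^*,\qquad \sigma_x:=\Delta_x-\tfrac12\sum_i\lambda_i\langle x,u_i\rangle^2\ge0\quad\forall x.\tag{3}$$

**The index of an arm set.** Let $\varphi_y(\theta,\varepsilon)$ be the increase in the value of (1) when the constraint $w_y\ge\varepsilon$ is added, with $\varphi_{x^*}=0$. It is nondecreasing in $\varepsilon$ and at most $\varepsilon\Delta_y$. It is semialgebraic by the Tarski–Seidenberg theorem.

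We use the following form of Puiseux's theorem with parameters (cf. Pawłucki, 1984). A proof is in Appendix C.

**Lemma 3.1.** Let $f:\Theta\times(0,1)\to\mathbb R$ be semialgebraic, and bounded on $\Omega\times(0,1)$ for each compact $\Omega\subset\Theta$. There is an integer $q\ge1$ such that, for a.e. $\theta$, the map $(\vartheta,t)\mapsto f(\vartheta,t^q)$, $t>0$, extends analytically to a neighborhood of $(\theta,0)$.

Thus for a.e. $\theta$ there are two possibilities as $\varepsilon\downarrow0$. Either $\varphi_y(\theta,\varepsilon)\asymp\varepsilon^{p_y(\theta)}$ with $1\le p_y(\theta)\in\mathbb N/q$, or $\varphi_y(\theta,\varepsilon)$ is eventually zero. In the second case we put $p_y(\theta)=\infty$. Let $p_y$ be the essential infimum of $p_y(\theta)$. It is attained on a set of positive measure.

**Definition 3.2.** The *index* of $\mathcal X$ is $p=\max_{\mathcal P}\min_{y\in\mathcal P}p_y$, where $\mathcal P\subset\mathcal X$ ranges over bases of $\mathbb R^d$. We fix a maximizing basis $\mathcal P$ and put
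$$\alpha_k=\frac{p+1}{p2^k+1},\qquad\rho_k=L^{\alpha_k}\ell^{1-\alpha_k},$$
with $\alpha_k=2^{-k}$ when $p=\infty$.

**Strong consistency.** Subpolynomial regret controls error probabilities only up to a factor $T^{o(1)}$, which is too coarse for second-order bounds. We use a condition in the spirit of Garivier, Ménard and Stoltz (2019).

**Definition 3.3.** An algorithm is *strongly consistent* if every bounded subset of $\Theta$ admits an exponent $a$ with the following property. For all large $T$, $R_T(\theta)\le L^a$ for every $\theta$ in the subset with $\Delta_{\min}\ge1/L$.

Any bound $R_T\le\mathrm{poly}(\log T,1/\Delta_{\min})$ implies strong consistency.

**Least squares estimators.** For a count vector $N\in\mathbb N^{\mathcal X}$, let $V(N)=\sum_xN_xxx^\top$. When $V(N)$ is invertible, $\hat\theta(N)$ is the least squares estimate from the first $N_x$ rewards of each arm $x$. We write $N_j$ for the counts after batch $j$, and $\hat\theta_j=\hat\theta(N_j)$.

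## 4 The Pilot, Track and Close Algorithm

The algorithm, PTC, has integer parameters $1\le m\le k$ and a pilot rate $\varepsilon\in(0,1)$. Put
$$n_*=\lceil L^4\rceil,\qquad\beta=L+\log\big(K^2(n_*+1)^K\big)=L+O(\ell).$$
For $\vartheta\in\Theta$, add to (1) the constraints $w_y\ge\varepsilon$ for all $y\in\mathcal P\setminus\{x^*(\vartheta)\}$. Let $w(\vartheta)$ be the minimizer of least Euclidean norm.

The first batch selects a candidate arm $\hat x$. Given $w$, the count vector $[w]$ has entry $n_*$ at $\hat x$ and $\lceil\beta w_x\rceil$ elsewhere. For a set $\mathcal C$, let $N^-(\mathcal C)$ and $N^+(\mathcal C)$ be the coordinatewise minimum and maximum of $[w(\vartheta)]$ over $\vartheta\in\mathcal C$. Finally, define
$$\Psi(\vartheta,N)=\min_{y\ne\hat x}\frac{\langle\hat x-y,\vartheta\rangle_+^2}{2\|\hat x-y\|^2_{V(N)^{-1}}},\qquad \mathrm{rad}(N,b)=\frac{12\sqrt{K\ell\min\{b,\lambda\}}}{\lambda},\quad\lambda=\lambda_{\min}(V(N)).$$
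Here $\Psi$ is Chernoff's stopping statistic. The radius bounds how far $b$ further pulls can move the estimate.

**Batch $j=1$ (Pilot).**

1. Pull each arm of $\mathcal P$ exactly $\lceil\varepsilon\beta\rceil$ times.
2. Let $\hat x$ be a best arm for $\hat\theta_1$, and set $\mathcal C_1=\mathbb B(\hat\theta_1,\mathrm{rad}(N_1,\infty))$.
3. Go to Rescue unless every $\vartheta\in\mathcal C_1$ has unique best arm $\hat x$ and satisfies $\|w(\vartheta)\|_\infty\le L$.
4. If $\Psi(\vartheta,N^-(\mathcal C_1))<2\beta/3$ for some $\vartheta\in\mathcal C_1$, reset $m\leftarrow1$.

**Batches $j=2,\dots,m$ (Track).**

1. Raise the counts to $N_j=N^-(\mathcal C_{j-1})$.
2. If $\hat\theta_j\notin\mathcal C_{j-1}$, go to Rescue.
3. With $b_{j-1}=\|N^+(\mathcal C_{j-1})-N^-(\mathcal C_{j-1})\|_1$, set
$$\mathcal C_j=\mathcal C_{j-1}\cap\mathbb B\big(\hat\theta_j,\mathrm{rad}(N_j,b_{j-1})\big).$$

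**Batch $j=m+1$ (Close).** Let $N(n)$ be $[w(\hat\theta_m)]$ with $n$ added to every entry except that of $\hat x$.

1. Find the least integer $n\in[0,L]$ such that
$$\Psi(\vartheta,N(n))\ge\beta\quad\text{for all }\vartheta\in\mathbb B\big(\hat\theta_m,\mathrm{rad}(N_m,\|N(n)-N_m\|_1)\big).\tag{4}$$
If there is none, go to Rescue.
2. Raise the counts to $N_{m+1}=N(n)$.
3. If $\Psi(\hat\theta_{m+1},N_{m+1})<\beta$, go to Rescue.

**Final batch (Exploit).** Pull $\hat x$ until time $T$.

**Rescue.** Use one batch to pull every arm $\lceil L^6\rceil$ more times. Keep the arms whose average in this batch is within $2L^{-2}$ of the largest. If this was batch 4 or later, commit to any survivor.

Otherwise, let $\tau_i=T^{\gamma_k(2-2^{1-i})}$ and run elimination batches $i=1,\dots,k-1$:

1. Take a design $\pi$ on the survivors with $\max_x\|x\|^2_{V(\pi)^{-1}}\le d$, working in their span. Such a design exists by Kiefer and Wolfowitz (1960).
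2. Pull each survivor $\lceil\tau_i\pi_x\rceil$ times, and estimate the means by least squares on this batch.
3. Keep the arms within $2\epsilon_i$ of the best estimate, where $\epsilon_i=\sqrt{2d\log(2KT^2)/\tau_i}$.

Then commit to any survivor. The algorithm stops whenever it reaches time $T$.

**Remark 4.1.** The sets $\mathcal C_j$ predict where the algorithm's own future estimates will lie. They can become much smaller than a confidence set for $\theta$, and need not contain $\theta$. Each tracking batch makes only the pulls that every such estimate would request. This is how the excess regret can fall below the statistical scale $\sqrt L$.

## 5 Theoretical Analysis

We begin with the lower bounds. They hold for every arm set, and allow randomization and adaptive batch sizes.

**Theorem 5.1.** Fix $k\ge1$. No strongly consistent algorithm with at most $k+3$ batches satisfies $R_T(\theta)\le c^*(\theta)L+o(\rho_k)$ for a.e. $\theta$.

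**Theorem 5.2.** Fix $k\ge0$. Suppose an algorithm uses at most $k+3$ batches and has $R_T(\theta)=O(\log T)$ for each $\theta\in\Theta$. Then $k\ge1$, and its worst-case regret is at least $T^{\gamma_k-o(1)}$.

**Theorem 5.3.** Consider a strongly consistent algorithm with no cap on $B$.

(a) Fix $m\ge1$ and $\alpha<\alpha_m$. If $R_T\le c^*L+O(L^\alpha)$ for a.e. $\theta$, then $\limsup_T\mathbb E_\theta B\ge m+3$ on a set of positive measure.

(b) Fix $q\ge1$. If $R_T\le c^*L+O(\ell^q)$ for a.e. $\theta$, then $\mathbb E_\theta B\ge(1-o(1))\log_2\ell$ for a.e. $\theta$.

For the upper bound, define
$$r_j=\ell\Big(\frac L{\varepsilon\ell}\Big)^{2^{-j}},\qquad\text{so that}\qquad r_1=\sqrt{L\ell/\varepsilon},\quad r_{j+1}=\sqrt{\ell r_j}.\tag{5}$$

**Theorem 5.4.** Let $1\le m\le k\le L$ and $\varepsilon$ depend on $T$, with $\varepsilon\to0$ and $\varepsilon L/\ell\to\infty$. For large $T$, PTC has the following properties.

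(a) It uses at most $k+3$ batches and is strongly consistent. Its worst-case regret is at most a universal constant times $k\sqrt{d\log(KT)}\,T^{\gamma_k}$.

(b) For every $\theta\in\Theta$, we have $\mathbb EB\le m+2+o(1)$ and $R_T\le c^*L+O(\varepsilon L+r_1)$. In particular, PTC is asymptotically optimal.

(c) For a.e. $\theta$, we have $R_T\le c^*L+O(\varepsilon^pL+r_m)$, where $\varepsilon^\infty=0$.

Substituting parameters gives bounds that match Theorems 5.1–5.3.

**Corollary 5.5.** (a) Fix $m=k$. If $p<\infty$, the choice $\varepsilon=(\ell/L)^{(2^k-1)/(p2^k+1)}$ gives $\varepsilon^pL=r_k=\rho_k$. The excess regret is then $O(\rho_k)$ a.e. If $p=\infty$, it is $O(\omega_T\rho_k)$ a.e. for any prescribed $\omega_T\to\infty$, provided $\varepsilon\to0$ slowly enough.

(b) Take $m=\lceil\log_2\ell\rceil$, $k=\lceil\log_2\log_2T\rceil$ and $\varepsilon=\ell^2/L$. The excess regret is then $O(\ell^2)$ a.e., and the worst-case regret is $\tilde O(\sqrt{dT})$.

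**Remark 5.6.** Elimination alone attains the exponent $\gamma_k$ with $k$ batches. By Theorem 5.2, also requiring logarithmic regret, with any instance-dependent constant, costs three more batches. By Theorem 5.4, the optimal constant then costs nothing further.

**Remark 5.7.** With $m=k=1$ and $\varepsilon=(\ell/L)^{1/3}$, part (b) gives excess regret $O(L^{2/3}\ell^{1/3})$ on every instance in $\Theta$. Four batches thus give a smaller order than the remainder proved for the sequential algorithm SOLID.

## 6 Examples

**Generic arm sets have $p=1$.** Suppose each arm $y$ is suboptimal under some $\theta_0$ whose optimal arms span $\mathbb R^d$. Let $\theta\to\theta_0$ within $\Theta$, and put $Q=\frac12\sum_i\lambda_iu_iu_i^\top$. By (3), $x^\top Qx\le\Delta_x\to0$ on a spanning set, so $Q\to0$. Hence $\sigma_y>0$ for $\theta$ near $\theta_0$. By (3), any feasible $w$ costs at least $c^*+\sigma_yw_y$. Therefore $p_y=1$ for all $y$.

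The hypothesis holds if $\mathrm{conv}(\mathcal X)$ has nonempty interior and no facet hyperplane contains the origin. This covers centrally symmetric arm sets and, almost surely, $K>d$ arms drawn from a density.

It also holds for the *End of Optimism* sets $\{e_i\}_{i\le d}\cup\{(1-s)e_1+2se_j\}_{j\ge2}$, $0<s<1$, studied by Ren et al. (2024). There one takes $\theta_0$ among $(-1,\dots,-1)$, $(1,\frac12,\dots,\frac12)$ and $(\frac{1-2s}{1-s},1,\dots,1)$.

**Factorial designs have $p=2$.** Let $\mathcal X=\{1\}\times\{0,1\}^n$ with $n\ge2$. By symmetry, take $x^*=(1,0)$. The arm indexed by $S\subset[n]$ has gap $\sum_{i\in S}\delta_i$.

Put $H=\sum_Sw_S1_S1_S^\top$. Program (1) minimizes $\sum_i\delta_iH_{ii}$ subject to $(H^{-1})_{ii}\le\delta_i^2/2$, since the other constraints follow by the triangle inequality. Its solution uses only singletons, with $w_{\{i\}}=2/\delta_i^2$.

Now force $w_S\ge\varepsilon$ for a set containing $i\ne j$. Then $H_{ij}\ge\varepsilon$, and the Schur complement gives $H_{ii}\ge2/\delta_i^2+\varepsilon^2/H_{jj}$. So the cost rises by at least $c\varepsilon^2$. Conversely, $w_S=\varepsilon$ and $w_{\{i\}}=2/\delta_i^2-\varepsilon1_{i\in S}+C\varepsilon^2$ is feasible for small $\varepsilon$. Every arm differs from $x^*$ in at least two coordinates on an open set of parameters. Hence $p_y=2$ for all $y$.

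**Unstructured bandits have $p=\infty$.** If $K=d$, then (2) forces $w_y\ge2/\Delta_y^2$. So $\varphi_y(\theta,\varepsilon)=0$ for small $\varepsilon$.

| Arm set | 4 batches | 5 batches | 6 batches |
|---|---|---|---|
| Generic, $K>d$ | $2/3$ | $2/5$ | $2/9$ |
| Factorial | $3/5$ | $1/3$ | $3/17$ |
| Unstructured | $1/2$ | $1/4$ | $1/8$ |

*Table 2. The optimal exponent of $\log T$ in the excess regret.*

## 7 Conclusion and Future Work

We determined the optimal excess regret and the optimal worst-case exponent of asymptotically optimal linear bandit algorithms under every fixed batch budget. The results are asymptotic, and the sharp excess rate is proved outside a null set of instances. The rate on that set remains open, as does the full list of possible indices. We have also not given an efficient way to compute the envelopes $N^\pm$.

## References

- Bartroff, J. (2007). Asymptotically optimal multistage tests of simple hypotheses. *Annals of Statistics*. arXiv:0712.0721.
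- Bochnak, J., Coste, M., Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Gao, Z., Han, Y., Ren, Z., Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Garivier, A., Ménard, P., Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*.
- Graves, T., Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*.
- Jin, T., Xu, P., Xiao, X., Gu, Q. (2021). Double explore-then-commit: asymptotic optimality and beyond. *COLT*.
- Kiefer, J., Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*.
- Kirschner, J., Lattimore, T., Vernade, C., Szepesvári, C. (2021). Asymptotically optimal information-directed sampling. *COLT*.
- Lattimore, T., Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
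- Lorden, G. (1983). Asymptotic efficiency of three-stage hypothesis tests. *Annals of Statistics*.
- Pawłucki, W. (1984). Le théorème de Puiseux pour une application sous-analytique. *Bulletin of the Polish Academy of Sciences, Mathematics*.
- Perchet, V., Rigollet, P., Chassang, S., Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*.
- Ren, X., Jin, T., Xu, P. (2024). Optimal batched linear bandits. *ICML*. arXiv:2406.04137.
- Ruan, Y., Yang, J., Zhou, Y. (2021). Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.
- Tirinzoni, A., Pirotta, M., Restelli, M., Lazaric, A. (2020). An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. *NeurIPS*.
- Wagenmaker, A., Foster, D. (2023). Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*.

## Appendix A. Lower Bounds

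All statements in the appendices are for sufficiently large $T$.

### A.1 Small excess regret pins down the evidence

Fix a strongly consistent algorithm, a constant $C_0$, and a compact set $\Omega\subset\Theta_0$ on which $x^*$ is constant. Consider $\theta\in\Omega$ with a certificate satisfying $\lambda_i\ge1/C_0$, and suppose
$$R_T(\theta)\le c^*L+h,\qquad\ell\le h\le L.$$
The constants in Sections A.1 and A.2 are uniform over such $\theta$.

**Alternatives.** Each $u\in\mathcal A(\theta)$ has a perturbation $\tilde u\perp x^*$, with $\|\tilde u-u\|\le C/L$, such that under $\theta+\tilde u$ the arm $x^*$ is suboptimal and all means are $1/L$-separated.

To see this, fix $g\perp x^*$ with $|\langle x-x',g\rangle|\ge3$ whenever $x-x'\notin\mathrm{span}(x^*)$. Choose its sign so that $\langle y,g\rangle>0$, where $y$ is an arm with $\langle y,u\rangle=\Delta_y>0$. Consider the candidates $u+sg/L$ for $s=1,\dots,K^2$. Each makes $y$ better than $x^*$. A pair with $x-x'\notin\mathrm{span}(x^*)$ violates separation for at most one $s$, and the other pairs keep their differences under $\theta$. So some candidate works.

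**Likelihood ratios.** Let $Z_j=\log(d\mathbb P_\theta/d\mathbb P_{\theta+\tilde u})$ on $\mathcal F_j$. Under $\mathbb P_\theta$, given $\mathcal F_{j-1}$,
$$Z_j-Z_{j-1}\sim\mathcal N(I_j,2I_j),\qquad I_j=\tfrac12\sum_{t\in\text{batch }j}\langle x_t,\tilde u\rangle^2.\tag{6}$$
Let $A$ be the event that $x^*$ is pulled at least $T/2$ times. Strong consistency and Markov's inequality give $\mathbb P_\theta(A^c)+\mathbb P_{\theta+\tilde u}(A)\le L^a/T$ for a constant $a$. The events $\{B\le j+1\}$ and $A\cap\{B\le j+1\}$ belong to $\mathcal F_j$. Therefore
$$\mathbb E\big[\min\{1,e^{-Z_j}\};\,B\le j+1\big]\le L^a/T.\tag{7}$$

Take $j=T$ in (7). For $z\ge0$ we get $\mathbb P(Z_T\le z)\le e^zL^a/T$. For $z<0$, using also $\mathbb Ee^{-Z_T}=1$, we get $\mathbb P(Z_T\le z)\le\min\{e^z,L^a/T\}$. Integrating over $z\le L$ gives
$$\mathbb E(L-Z_T)_+\le a\ell+2.\tag{8}$$

Write $Z^i$ for the process attached to $u_i$, and define the *deficit*
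$$D_j=\max_i(L-Z^i_j).$$
Let $n_y$ be the number of pulls of $y$ in batch 1. Its law does not depend on $\theta$. Let $\Gamma(\theta)=\sum_xN_{2,x}\Delta_x(\theta)$ be the cost of the first two batches, which is $\mathcal F_1$-measurable.

**Lemma A.1.**

(i) $\varphi_y(\theta,\mathbb En_y/L)\le Ch/L$ for all $y$.

(ii) $\mathbb E(Z_j^i-L)_+\le Ch$ for all $i,j$.

(iii) $\mathbb E(\Gamma-c^*L)_+\le C(h+\sqrt L)$ and $\mathbb E(L-\Gamma/c^*-D_2)_+\le C\sqrt L$.

*Proof.* Suboptimal arms receive $O(L)$ pulls in expectation. By (6) and (8), every $u\in\mathcal A(\theta)$ therefore satisfies
$$\tfrac12\sum_x\mathbb EN_{T,x}\langle x,u\rangle^2=\mathbb EZ_T+O(1)\ge L-C\ell.$$
So $\mathbb EN_T/(L-C\ell)$ is feasible for (1), and
$$R_T\ge(L-C\ell)\big(c^*+\varphi_y(\theta,\mathbb En_y/L)\big).$$
This proves (i).

By (3), $\sum_i\lambda_i\mathbb EZ_T^i+\sum_x\sigma_x\mathbb EN_{T,x}=R_T+O(1)$. Each $\mathbb EZ^i_T$ is at least $L-C\ell$. Hence $\mathbb EZ_T^i\le L+Ch$ and $\sum_x\sigma_x\mathbb EN_{T,x}\le Ch$. Together with (8), this gives (ii) for $j=T$. The general case follows because $(Z^i_j-L)_+$ is a submartingale.

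The martingale part of $Z_2^i$ has variance $O(L)$. Thus
$$\sum_i\lambda_iZ_2^i=\Gamma-\sum_x\sigma_xN_{2,x}+Y,\qquad\mathbb E|Y|\le C\sqrt L.$$
Both bounds in (iii) follow, the second because $c^*D_2\ge c^*L-\sum_i\lambda_iZ_2^i$. ∎

### A.2 One batch gains at most a square root

**Lemma A.2.** Let $Y\sim\mathcal N(D-I,2I)$ with $D\ge r$ and $I\ge0$, and let $1\le z\le\sqrt r/4$.

(i) Either $\mathbb P(Y<z\sqrt r)\le\Phi(-z)$, or $\mathbb P(Y\le-\sqrt r)\ge\Phi(-3z)$.

(ii) Either $\mathbb P(Y\le-z\sqrt r)\ge1/2$, or $\mathbb P(Y\ge\sqrt r)\ge\Phi(-3z)$.

**Lemma A.3.** Fix $\kappa>0$, and suppose $h\le L^{1-\kappa}$ and $r\ge L^\kappa$.

(a) If $\sqrt r\ge hL^\kappa$, then $\mathbb P(D_{j+1}<c\sqrt{\ell r})\le\mathbb P(D_j<r)+o(1)$.

(b) If $B\le j+2$ almost surely, then $\mathbb P(D_j\ge C\ell)\le Ch/L$.

(c) If $B\le j+3$ almost surely and $\mathbb P(D_j\ge r)\ge1/2$, then $h\ge c\sqrt{\ell r}$.

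*Proof.* Put $z=\sqrt{\kappa\ell/10}$, so that $\Phi(-3z)\ge L^{-\kappa/2}$. On $\{D_j\ge r\}$, choose an index $i$ attaining $D_j$. By (6), Lemma A.2 applies to $Y=L-Z^i_{j+1}$ conditionally on $\mathcal F_j$.

(a) By Lemma A.1(ii), the second alternative of Lemma A.2(i) occurs with probability at most $ChL^{\kappa/2}/\sqrt r=o(1)$. The first alternative gives the claim.

(b) Fix $i$, drop it from the notation, and put $\psi=\mathbb E[\min\{1,e^{-Z_{j+1}}\}\mid\mathcal F_j]$. Apply Markov's inequality to (7), and to Lemma A.1(ii) after conditional Jensen. Outside an event of probability $Ch/L$,
$$\psi\le L^{a+1}/T\qquad\text{and}\qquad Z_j+I_{j+1}\le3L/2.$$
If $I_{j+1}\ge Z_j$, the conditional variance of $Z_{j+1}$ is at least its conditional mean. Then
$$\psi\ge\mathbb P(Z_{j+1}\le0\mid\mathcal F_j)\ge\Phi\big(-\sqrt{3L/2}\big)=T^{-3/4-o(1)},$$
a contradiction. So $I_{j+1}<Z_j$, and exponential tilting gives
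$$\psi\ge e^{-Z_j}\,\mathbb P\big(\mathcal N(Z_j-I_{j+1},2I_{j+1})\ge0\mid\mathcal F_j\big)\ge e^{-Z_j}/2.$$
Hence $Z_j\ge L-(a+1)\ell-\log2$. Take a union bound over $i$.

(c) By (b), $\mathbb P(D_{j+1}\ge\sqrt r)\le CL^{-\kappa}$. So the second alternative of Lemma A.2(ii) occurs with probability $o(1)$, and the first with probability at least $1/4$. Thus $\sum_i\mathbb E(Z^i_{j+1}-L)_+\ge z\sqrt r/8$. Now use Lemma A.1(ii). ∎

### A.3 The first two batches

The next lemma finds a direction that is expensive to learn in the first batch and that changes the required allocation.

**Lemma A.4.** (i) The polytope $\mathrm{conv}(\mathcal X)$ has an edge $[a,b]$ with $b\notin\mathrm{span}(a)$.

(ii) If $p<\infty$, there are a closed ball $\Omega\subset\Theta_0$ and a vector $v$ with the following properties. The vector $v$ is orthogonal to every arm $y$ with $p_y>p$, and $\partial_v\log(\Delta_x/c^*)\ge1$ on $\Omega$ for all $x\ne x^*$.

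Fix this ball, or any closed ball in $\Theta_0$ if $p=\infty$. For $\alpha\in(0,1)$, put $\rho=L^\alpha\ell^{1-\alpha}$ and $\varepsilon=(\rho/L)^{1/p}$, with $\varepsilon=1$ if $p=\infty$. Define $r_j$ by (5). Then
$$r_j/\rho=(L/\ell)^{s_j},\qquad s_j=2^{-j}\Big(1+\frac{1-\alpha}p\Big)-\alpha,\tag{9}$$
and $s_j$ has the sign of $\alpha_j-\alpha$.

Suppose the excess regret is at most $O(\rho)$ a.e. Call $G\subset\Omega$ *uniform* if it has positive measure and the hypotheses of Section A.1 hold on it for all large $T$, with a common $C_0$ and a common $h=O(\rho)$. By countable additivity, every subset of $\Omega$ of positive measure contains a uniform set. The sets involved are measurable, since $R_T$ is continuous in $\theta$ and the condition on the certificate is semialgebraic.

**Lemma A.5.** Let $G$ be uniform and let $\zeta>0$.

(a) $\mathbb P_\theta(D_1\ge L/2)\to1$ uniformly on $G$.

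(b) If $j\ge1$ and $\alpha<\alpha_j$, there are $c>0$ and $\theta_T\in G$ with $\mathbb P_{\theta_T}(D_{j+1}\ge cr_j)\ge1-\zeta$.

(c) If $\alpha=\alpha_1$ and $B\le4$ almost surely, then $h\ge c\rho$.

*Proof.* (a) Whenever $y$ is suboptimal and the excess bound holds at $\vartheta$, we have $\limsup\mathbb En_y/L\le c^*(\vartheta)/\Delta_y(\vartheta)$. This ratio is continuous and homogeneous of degree $-2$, so its essential infimum is zero. Hence $\mathbb En_y=o(L)$ for every $y$. By (6), $\mathbb E|Z_1^i|=o(L)$, which proves (a).

If $p=\infty$, then $r_0=L$. Part (b) follows from (a), (9) and repeated use of Lemma A.3(a). Part (c) follows from (a) and Lemma A.3(c).

Now let $p<\infty$. For each arm with $p_y\le p$, apply Lemma A.1(i) at a fixed $\vartheta\in\Theta_0$ where $p_y(\vartheta)=p_y$ and the excess bound holds. This gives $\mathbb En_y\le C\varepsilon L$.

Let $\delta=\eta r_1/L$ for a small constant $\eta$. Since $\delta\to0$, continuity of translation in $L^1$ provides $\theta=\theta_T\in G$ with $\theta'=\theta+\delta v\in G$. On $\mathcal F_1$, the KL divergence between these instances, in either order, is
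$$\tfrac12\delta^2\sum_y\mathbb En_y\langle y,v\rangle^2\le C\eta^2\ell.$$
Recall that $P(H)\log(1/Q(H))\le\mathrm{KL}(P\|Q)+\log2$. Given $\kappa>0$, a small enough $\eta$ therefore ensures the following.

$(\ast)$ An event in $\mathcal F_1$ with probability at most $2L^{-\kappa}$ under one of $\theta,\theta'$ has probability at most $\min\{\zeta,1\}/2$ under the other.

Consider the event $H=\{\Gamma(\theta')\ge e^{\delta/2}c^*(\theta')L\}\in\mathcal F_1$. By Lemma A.4(ii), on $H^c$ we have $\Gamma(\theta)\le e^{-\delta/2}c^*(\theta)L$. Lemma A.1(iii) and Markov's inequality give
$$\mathbb P_{\theta'}(H)\le\frac{C(h+\sqrt L)}{\eta r_1},\qquad\mathbb P_\theta\big(H^c,\ D_2<\eta r_1/4\big)\le\frac{C\sqrt L}{\eta r_1}.\tag{10}$$
Because $p<\infty$, the ratio $r_1/\sqrt L$ exceeds a positive power of $L$.

For (b), equation (9) shows that the first bound in (10) is at most $L^{-\kappa}$, with $\kappa>0$ independent of $\eta$. By $(\ast)$ and the second bound, $\mathbb P_\theta(D_2\ge\eta r_1/4)\ge1-\zeta/2-o(1)$. Now apply Lemma A.3(a) $j-1$ times. Its hypothesis holds by (9), because $\sqrt{r_i}=r_{i+1}/\sqrt\ell$.

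For (c), Lemma A.3(b) and the second bound in (10) give $\mathbb P_\theta(H^c)\le2L^{-\kappa}$, again with $\kappa$ independent of $\eta$. By $(\ast)$, $\mathbb P_{\theta'}(H)\ge1/2$. The first bound in (10) then gives $h\ge cr_1=c\rho$. ∎

### A.4 Proof of Theorem 5.1

Suppose such an algorithm exists, and take $\alpha=\alpha_k$. By Egorov's theorem there is a uniform set with $h=o(\rho_k)$.

If $k=1$, this contradicts Lemma A.5(c). If $k\ge2$, Lemma A.5(b) gives $\mathbb P_{\theta_T}(D_k\ge cr_{k-1})\ge1/2$. Lemma A.3(c) then gives $h\ge cr_k=c\rho_k$, a contradiction. ∎

### A.5 Proof of Theorem 5.3

By (7),
$$\mathbb P(B\le j+1,\ D_j\ge\ell^2)\le KL^ae^{-\ell^2}\to0.\tag{11}$$

(a) We may assume $\alpha>0$. If the claim fails, there are $\zeta'>0$ and a uniform set on which $\mathbb EB\le m+3-\zeta'$ for all large $T$. Lemma A.5(b) with $j=m$, combined with (11), gives $\mathbb P_{\theta_T}(B\ge m+3)\ge1-\zeta-o(1)$. This is a contradiction for small $\zeta$.

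(b) Fix $\theta\in\Theta_0$ at which the excess is at most $h=O(\ell^q)$. The proof of Lemma A.5(a) gives $\mathbb P(D_1\ge L/2)\to1$.

Suppose $r'=\sqrt r/\ell\ge\ell^{q+1}$. On $\{D_j\ge r\}$, define $Y$ as in Lemma A.3. If its conditional variance is at least $r$, then $\mathbb P(|Y|\le r'\mid\mathcal F_j)\le1/\ell$. Otherwise its conditional mean exceeds $r/2$, and Chebyshev's inequality bounds this probability by $16/r$. Also, by Lemma A.1(ii), $\mathbb P(\max_iZ^i_{j+1}>L+r')\le C/\ell$. Hence
$$\mathbb P(D_{j+1}<\sqrt r/\ell)\le\mathbb P(D_j<r)+C/\ell.$$
Iterate up to $j=\lfloor\log_2(\ell/((q+3)\log\ell))\rfloor$. With probability $1-o(1)$, we obtain $D_j\ge L^{2^{1-j}}/\ell^2\ge\ell^{q+1}$. Equation (11) completes the proof. ∎

### A.6 Proof of Theorem 5.2

Take the edge $[a,b]$ of Lemma A.4(i). Choose $\theta_0$ whose optimal arms are exactly those on this edge, and $u\perp a$ with $\langle b,u\rangle<0$. Put $\theta_t=\theta_0+tu$. After shrinking $\theta_0$ and $u$, the following hold for $|t|\le1$:

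- All means lie in $[-1,1]$, and $|\langle x,u\rangle|\le1$ for every arm.
- For $t>0$, every arm other than $a$ has gap at least $ct$.
- For $t<0$, the unique best arm is $b$, and $a$ has gap at least $c|t|$.

Put $M=k+3$. Let $\nu_j$ count the pulls of arms other than $a$ in the first $j$ batches, so that $\nu_j$ is $\mathcal F_{j-1}$-measurable. If $H\in\mathcal F_j$ and $\nu_j\le n$ on $H$, then
$$\mathbb P_t(H)\ge\mathbb P_s(H)^2e^{-(t-s)^2n}.\tag{12}$$
This follows from Cauchy–Schwarz, since on $\mathcal F_j$,
$$\Big(\frac{d\mathbb P_s}{d\mathbb P_t}\Big)^2\le e^{(t-s)^2\nu_j}\frac{d\mathbb P_{2s-t}}{d\mathbb P_t}.$$

**The first three batches.** For each fixed $t\in(0,1]$, logarithmic regret gives $\mathbb E_t\nu_M\le C(t)L$. Fix a small $\zeta>0$. Choose $s\in(0,1)$ with $4C(1)s^2\le\zeta$, and then $t\in(0,s)$ with $4C(s)t^2\le\zeta$.

The law of $\nu_1$ does not depend on the instance. By Markov's inequality, the event
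$$H_1=\{\nu_1\le4C(1)L,\ \nu_2\le4C(s)L\}\in\mathcal F_1$$
has $\mathbb P_s(H_1)\ge1/2$. By (12) with $j=1$, $\mathbb P_t(H_1)\ge T^{-\zeta}/4$. By Markov's inequality under $\mathbb P_t$, the event $H_2=H_1\cap\{\nu_3\le T^{2\zeta}\}\in\mathcal F_2$ has $\mathbb P_t(H_2)\ge T^{-\zeta}/8$. By (12) with $j=2$,
$$\min\{\mathbb P_0(H_2),\mathbb P_{-t}(H_2)\}\ge T^{-7\zeta}.$$
If $M=3$, the fixed instance $\theta_{-t}$ has regret at least $cT^{1-7\zeta}$, a contradiction. Hence $k\ge1$.

**The remaining batches.** Suppose the worst-case regret is at most $T^g$ along a subsequence, where $g>0$. Define
$$e_3=2\zeta,\quad q_3=7\zeta,\qquad e_{j+1}=g+e_j/2+3q_j,\quad q_{j+1}=5q_j.$$
We show by induction that $\mathbb P_0(\nu_j\le T^{e_j})\ge T^{-q_j}$. The case $j=3$ was proved above.

Put $t_j=T^{-e_j/2}$. By (12), $\mathbb P_{t_j}(\nu_j\le T^{e_j})\ge T^{-2q_j}/3$. The regret bound gives $\mathbb P_{t_j}(\nu_{j+1}>T^{e_{j+1}})\le CT^{-3q_j}$. So the event
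$$\{\nu_j\le T^{e_j},\ \nu_{j+1}\le T^{e_{j+1}}\}\in\mathcal F_j$$
has $\mathbb P_{t_j}$-probability at least $T^{-2q_j}/4$. By (12), it has probability at least $T^{-q_{j+1}}$ under both $\mathbb P_0$ and $\mathbb P_{-t_j}$. This completes the induction.

If $e_M<1$, the regret at $\theta_{-t_{M-1}}$ is at least $cT^{1-e_{M-1}/2-q_M}$, so $g+e_{M-1}/2\ge1-q_M$. In every case, therefore, $e_M\ge1-q_M$. Letting $\zeta\to0$ yields $g(2-2^{1-k})\ge1$. ∎

## Appendix B. Proof of Theorem 5.4

Let $\xi_{x,s}$ be the noise in the $s$th pull of $x$. Define
$$\mathcal E=\Big\{\Big|\sum_{s=i+1}^j\xi_{x,s}\Big|\le6\sqrt{(j-i)\ell}\ \text{ for all }x\text{ and }0\le i<j\le n_*\Big\}.$$
A union bound gives $\mathbb P(\mathcal E^c)\le2Kn_*^2e^{-18\ell}=O(L^{-10})$. We use two lemmas.

**Lemma B.1.** On $\mathcal E$, let $N\le N'$ have entries at most $n_*$, with $V(N)$ invertible. Then
$$\|\hat\theta(N)-\theta\|\le\tfrac12\mathrm{rad}(N,\infty),\qquad\|\hat\theta(N')-\hat\theta(N)\|\le\mathrm{rad}(N,\|N'-N\|_1).$$

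**Lemma B.2.** Let $\vartheta$ lie in a small fixed neighborhood of $\theta\in\Theta$. Let $N_{x^*}=n_*$ and $N_x\le CL$ for $x\ne x^*$. Suppose $\frac12\sum_xN_x\langle x,u\rangle^2\ge z\ge L/2$ for all $u\in\mathcal A(\vartheta)$. Then $\lambda_{\min}(V(N))\ge cL$, and
$$\|x^*-y\|_{V(N)^{-1}}\le\frac{\Delta_y(\vartheta)}{\sqrt{2z}}+CL^{-2}\qquad\forall y\ne x^*.$$

### B.1 Batch complexity and worst-case regret

Without Rescue, PTC uses at most $m+2$ batches. A Rescue in batch 2 or 3 is followed by at most $k$ batches. A later Rescue occurs by batch $m+2$ and is followed by one batch. So $B\le k+3$. Before Exploit or Rescue, all counts are at most $n_*$.

Let $\mathcal G_z$ be the event that
$$\langle x-y,\hat\theta(N)-\theta\rangle\le\sqrt{2z}\,\|x-y\|_{V(N)^{-1}}$$
for all arms $x,y$ and all $N\in\{0,\dots,n_*\}^{\mathcal X}$ with $V(N)$ invertible. A union bound gives $\mathbb P(\mathcal G_z^c)\le e^{\beta-L-z}$. Thus $\mathbb P(\mathcal G_\beta^c)\le1/T$ and $\mathbb P(\mathcal G_{0.6\beta}^c)\le T^{-1/2}$.

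On $\mathcal G_\beta$, Exploit is reached only with an optimal arm. The averages in the Rescue batch are $L^{-2}$-accurate except with probability $2Ke^{-L^2/2}$. When they are accurate, the optimal arms survive and every survivor has gap at most $4L^{-2}$. Hence, for bounded $\theta$ with $\Delta_{\min}\ge1/L$, the expected regret in Exploit and after the Rescue batch is $O(1)$. All other batches contain $O(L^6)$ pulls in total. This proves strong consistency.

For the worst-case bound, first suppose Rescue occurs in batch 4 or later. Then $m$ was not reset and $\hat\theta_2\in\mathcal C_1$, so $\Psi(\hat\theta_2,N_2)\ge2\beta/3$. On $\mathcal G_{0.6\beta}$, since $V(N_2)\preceq n_*I$,
$$\langle\hat x-y,\theta\rangle\ge c\sqrt{\beta/n_*}\ge cL^{-3/2}>4L^{-2}\qquad\forall y\ne\hat x.$$
So an accurate Rescue batch leaves only the optimal arm.

Now suppose Rescue occurs earlier. Except with probability $k/T^2$, all estimates in each elimination batch $i$ are $\epsilon_i$-accurate. An optimal arm then survives, and survivors have gaps at most $4\epsilon_i$. We have $\tau_1=T^{\gamma_k}$, $\tau_k=T$ and $\tau_i/\sqrt{\tau_{i-1}}=T^{\gamma_k}$. Each of the last $k$ batches therefore costs at most $4\sqrt{2d\log(2KT^2)}\,T^{\gamma_k}+2K$.

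The failure events and the earlier pulls contribute $O(\sqrt T)$. This proves (a).

### B.2 Regret on every instance

Fix $\theta\in\Theta$ and work on $\mathcal E$. Here $m$ denotes its value after a possible reset.

**Pilot.** We have $\lambda_{\min}(V(N_1))\ge c\varepsilon L$. By Lemma B.1, $\mathcal C_1$ contains $\theta$ and has radius $O(r_1/L)=o(1)$. The allocation $w$ is bounded near $\theta$ uniformly in $\varepsilon$, because its cost is at most $c^*+C\varepsilon$. So $\hat x=x^*$, and the pilot does not trigger Rescue.

**Track.** For $2\le i<j\le m$, the nesting of the sets gives $N_i=N^-(\mathcal C_{i-1})\le N_j\le N^+(\mathcal C_{i-1})$. Thus $\|N_j-N_i\|_1\le b_{i-1}$. By Lemma B.1, $\hat\theta_j$ lies in every ball defining $\mathcal C_{j-1}$. So tracking does not trigger Rescue.

**Close.** For $u\in\mathcal A(\hat\theta_m)$, we have $\sum_{x\ne x^*}\langle x,u\rangle^2\ge\Delta_{\min}(\hat\theta_m)^2$. Lemma B.2 therefore applies to $N(n)$ with $z=\beta+cn$. For $n\le L$, it gives
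$$\sqrt{2\beta}\,\|x^*-y\|_{V(N(n))^{-1}}\le\Delta_y(\hat\theta_m)-cn/L+CL^{-3/2}.$$
Consequently (4) holds whenever
$$L\ge n\ge C\big(1+L\,\mathrm{rad}(N_m,\|N(n)-N_m\|_1)\big).\tag{13}$$
The radius is at most $\mathrm{rad}(N_1,\infty)$, so the chosen $n$ exists and is $O(r_1)=o(L)$. By (4) and Lemma B.1, the final test succeeds.

Thus $B\le m+2$ on $\mathcal E$, and $\mathbb EB\le m+2+O(kL^{-10})$. By Section B.1, the event $\mathcal E^c$ contributes $O(1)$ to the regret. With $g(\vartheta)=\sum_xw_x(\vartheta)\Delta_x(\theta)$, we obtain
$$R_T\le\mathbb E\big[\beta g(\hat\theta_m)+Cn;\ \mathcal E\big]+O(1).\tag{14}$$
The gaps at $\hat\theta_m$ and $\theta$ agree up to a factor $1+O(r_1/L)$. Hence $g(\hat\theta_m)\le c^*+O(\varepsilon+r_1/L)$, which proves (b).

### B.3 Regret on almost every instance

The allocation $w$ is semialgebraic in $(\vartheta,\varepsilon)$ and locally bounded. By Lemma 3.1, near a.e. $\theta$ its first two derivatives in $\vartheta$ are bounded uniformly over small $\varepsilon$. Fix such a $\theta$ that also satisfies $p_y(\theta)\ge p$ for all $y\in\mathcal P$.

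For each $y\in\mathcal P$, take an allocation attaining $\varphi_y(\theta,d\varepsilon)$. The average of these $d$ allocations satisfies all the pilot constraints. So
$$g(\theta)\le c^*+\frac1d\sum_{y\in\mathcal P}\varphi_y(\theta,d\varepsilon)\le c^*+C\varepsilon^p.\tag{15}$$
If $m=1$, then $g(\hat\theta_1)\le g(\theta)+O(r_1/L)$ on $\mathcal E$, and (14) proves (c). Assume $m\ge2$ from now on.

**The prediction sets contract.** On $\mathcal E$, the Lipschitz bound gives $N^-(\mathcal C_1)_x\ge\beta w_x(\vartheta)-o(L)$ for all $\vartheta\in\mathcal C_1$. Lemma B.2 applies with $z=(1-o(1))\beta$. It shows that $m$ is not reset, and that $\lambda_{\min}(V(N_j))\ge cL$ for $j\ge2$.

The Lipschitz bound also gives $b_j\le C(1+L\,\mathrm{diam}\,\mathcal C_j)$. Therefore
$$b_1\le Cr_1,\qquad b_{j+1}\le C\big(1+\sqrt{\ell b_j}\big).$$
Taking $C\ge1$, induction gives $b_j\le4C^2r_j$ for all $j$.

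Since $\hat\theta_m\in\mathcal C_{m-1}$, we have $\|N(n)-N_m\|_1\le b_{m-1}+Kn$. The right side of (13) is then at most $C(1+\sqrt{\ell(r_{m-1}+n)})$. Hence the chosen $n$ is $O(r_m)$.

**The estimation error averages out.** Let $V_0=V([w(\theta)])$, computed with $\hat x=x^*$. This matrix is deterministic, and $\lambda_{\min}(V_0)\ge cL$ by Lemma B.2.

Let $S=\sum_tx_t\xi_t$, where $\xi_t$ is the noise at time $t$ and the sum covers the pulls made before Close or Rescue begins. This is a martingale stopped by time $Kn_*$. Therefore $\mathbb ES=0$ and $\mathbb E\|S\|^2\le Kn_*$. By Cauchy–Schwarz,
$$\|\mathbb E[S;\mathcal E]\|=\|\mathbb E[S;\mathcal E^c]\|\le\sqrt{Kn_*\mathbb P(\mathcal E^c)}=o(1).$$

On $\mathcal E$ we have $\|\hat\theta_m-\theta\|\le C\sqrt{\ell/L}$. Comparing both $N_m$ and $[w(\theta)]$ with $[w(\hat\theta_m)]$ gives $\|V(N_m)-V_0\|\le C(r_{m-1}+\sqrt{L\ell})$. Now
$$\hat\theta_m-\theta=V_0^{-1}S+V_0^{-1}\big(V_0-V(N_m)\big)(\hat\theta_m-\theta).$$
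The last term has norm $O(r_m/L)$, because $r_{m-1}\le L$ and $\ell\le r_m$. Taylor's formula gives, on $\mathcal E$,
$$g(\hat\theta_m)=g(\theta)+\langle\nabla g(\theta),V_0^{-1}S\rangle+O(r_m/L).$$
Taking expectations, $\mathbb E[\beta g(\hat\theta_m);\mathcal E]\le\beta g(\theta)+O(r_m)$. Together with (14), (15) and $\beta=L+O(\ell)$, this proves (c). ∎

## Appendix C. Proofs of Technical Lemmas

### C.1 Proof of Lemma 3.1

A semialgebraic function satisfies a nonzero polynomial identity $P(\vartheta,\varepsilon,f)=0$. It is also continuous off the zero set of a nonzero polynomial $P_1(\vartheta,\varepsilon)$ (Bochnak, Coste and Roy, 1998, Chapter 2).

Take $P$ squarefree, of degree $n$ in its last variable. Multiply $P_1$ by the leading coefficient and the discriminant of $P$ in that variable. Write the product as $\varepsilon^aG(\vartheta,\varepsilon)$ with $G(\cdot,0)\not\equiv0$. Almost every $\theta$ satisfies $G(\theta,0)\ne0$.

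For such $\theta$, choose a complex polydisc $U\times D$ around $(\theta,0)$ on which $G\ne0$. Over $U\times(D\setminus\{0\})$, the roots of $P$ form an unramified $n$-sheeted cover. After substituting $\varepsilon=t^q$ with $q=n!$, each root is single-valued and holomorphic. Its growth in $1/|t|$ is at most polynomial, so it has at most a pole along $t=0$.

For real $\vartheta$ and $t>0$, continuity makes $f$ equal to one of these roots. Since $f$ is bounded, the Laurent coefficients of negative order vanish for real $\vartheta$, and hence identically. ∎

### C.2 Proof of Lemma A.2

Put $\mu=D-I$ and $\sigma^2=2I$. If $\sigma<\sqrt r$, then $\mu>r/2\ge2z\sqrt r$. In this case the first alternative of (i) and the second alternative of (ii) hold.

Suppose $\sigma\ge\sqrt r$. If $\mu\ge2z\sigma$, then $\mathbb P(Y<z\sigma)\le\Phi(-z)$. Otherwise $\mathbb P(Y\le-\sigma)\ge\Phi(-2z-1)$. This proves (i). If $\mu\le-z\sigma$, then $\mathbb P(Y\le-z\sigma)\ge1/2$. Otherwise $\mathbb P(Y\ge\sigma)\ge\Phi(-z-1)$. This proves (ii). ∎

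### C.3 Proof of Lemma A.4

(i) The edges at any vertex $a$ span the directions of the affine hull of $\mathcal X$. If all neighbors of $a$ lay in $\mathrm{span}(a)$, so would $\mathcal X$. This contradicts $d\ge2$.

(ii) By the definition of $p$, the space $S=\mathrm{span}\{y:p_y>p\}$ is a proper subspace. We first find $v\perp S$ and an edge $[a,b]$ with $b\notin\mathrm{span}(a)$ and $\langle a-b,v\rangle>0$.

If $S=\{0\}$, take the edge from (i) and $v=a-b$. Otherwise take any nonzero $v\perp S$. The functional $\langle\cdot,v\rangle$ vanishes at a nonzero arm and is nonconstant on $\mathcal X$. So the section $\mathrm{conv}(\mathcal X)\cap v^\perp$ has a nonzero vertex $z$. This point is either a vertex of $\mathrm{conv}(\mathcal X)$ or the crossing of an edge with $v^\perp$. In both cases it lies on an edge along which $\langle\cdot,v\rangle$ is nonconstant. The endpoints of that edge are linearly independent, since otherwise the edge would lie in $\mathrm{span}(z)\subset v^\perp$. Label them so that $\langle a-b,v\rangle>0$.

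Choose $\theta_0$ whose optimal arms are exactly those on $[a,b]$. Let $W$ be the part of a small ball around $\theta_0$ on which $t=\langle a-b,\theta\rangle>0$. On $W$, the unique best arm is $a$. The other arms on the edge have gaps proportional to $t$, and the remaining gaps are bounded below. Hence $\partial_v\log\Delta_x\ge-C_1$ on $W$ for all $x\ne a$.

Apply (2) with $y=b$ and a fixed $u\perp a$ satisfying $\langle b,u\rangle=1$. This gives $\sum_xw_x\ge c/t^2$, so $c^*\ge c/t$. In particular, $\log c^*(\theta_0+sv)\to\infty$ as $s\downarrow0$.

Since $\log c^*$ is locally Lipschitz, we must have $\partial_v\log c^*<-C_1-1$ on a subset of $W$ of positive measure. By Lemma 3.1, $c^*$ is analytic near a.e. point. So this inequality holds on some closed ball $\Omega\subset W\cap\Theta_0$, which proves (ii). ∎

### C.4 Proof of Lemma B.1

Let $s_x$ be the sum of the first $N_x$ noise variables of arm $x$. Put $S=\sum_xxs_x$, $V=V(N)$ and $\lambda=\lambda_{\min}(V)$. Use primes for the corresponding quantities at $N'$.

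Least squares is an orthogonal projection, so
$$\|\hat\theta-\theta\|_V^2\le\sum_{x:N_x>0}s_x^2/N_x\le36K\ell.$$
This gives the first claim. Let $b=\|N'-N\|_1$. If $b\ge\lambda$, the second claim follows from the first by the triangle inequality.

If $b<\lambda$, use the identity
$$V'(\hat\theta'-\hat\theta)=(S'-S)-(V'-V)(\hat\theta-\theta).$$
Since $\sum_xxx^\top=I$, we have $\|S'-S\|\le6\sqrt{b\ell}$ and $\|V'-V\|\le b$. The right side therefore has norm at most $6\sqrt{b\ell}+6b\sqrt{K\ell/\lambda}\le12\sqrt{Kb\ell}$. Finally, $V'\succeq\lambda I$. ∎

### C.5 Proof of Lemma B.2

Put $V=V(N)$. For $v\in\mathbb R^d$, let $u$ be its projection onto $(x^*)^\perp$, and let $t=\langle x^*,v\rangle$. Then $\|v-u\|\le C|t|$ and $|t|\le L^{-2}\|v\|_V$. The suboptimal arms have $O(L)$ pulls, so
$$\|u\|_V\le\|v\|_V+C\sqrt L\,|t|\le(1+CL^{-3/2})\|v\|_V.$$
By homogeneity, as in (2), $|\langle y,u\rangle|\le\Delta_y(\vartheta)\|u\|_V/\sqrt{2z}$. Hence both $|\langle y,v\rangle|$ and $|\langle x^*-y,v\rangle|$ are at most
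$$\Big(\frac{\Delta_y(\vartheta)}{\sqrt{2z}}+CL^{-2}\Big)\|v\|_V.$$
This gives the bound on $\|x^*-y\|_{V^{-1}}$. It also gives $\|v\|^2=\sum_x\langle x,v\rangle^2\le C\|v\|_V^2/L$, which is the eigenvalue bound. ∎
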